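# Conditional Quantile Forecasts that Pass Every Exceedance Backtest: Mixing Thresholds for Locally Stationary Functional Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conditional quantile forecast is backtested by checking that its exceedances resemble independent coin tosses. We study when a consistent nonparametric forecaster can pass all such tests at once, meaning that its whole exceedance sequence approaches the i.i.d. Bernoulli law in total variation, uniformly over the model. We consider locally stationary functional time series (LSFTS) with compactly supported, exogenous, $\beta$-mixing covariates that satisfy a small ball lower bound. The conditional distribution function is Lipschitz, with density bounded below near the quantile. If the moment exponent $\rho$ in the definition of local stationarity exceeds $1/2$, such forecasters exist on every compact covariate space if and only if the mixing rate is geometric. Arithmetic mixing of any order is insufficient on spaces of infinite box dimension, even under stationarity. For curves with small ball and entropy exponent $\kappa$ and mixing rate $\exp(-k^\gamma)$, the critical exponent for existence at every $\rho>1/2$ is $\gamma=\kappa/(\kappa+1)$. Our forecaster is randomized. It quotes a Nadaraya-Watson (NW) quantile except on a vanishing fraction of dates, where it quotes $\pm\infty$.

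**2020 Mathematics Subject Classifications:** 62G08, 62M10, 62M20, 62R10

**Key Words and Phrases:** Backtesting; Conditional quantile; Functional data analysis; Locally stationary time series; Mixing; Nadaraya-Watson estimation

---

## 1. Introduction

Conditional quantiles are the basic forecasts of risk analysis, and kernel estimators of them are available for functional covariates [1]. To allow for slow changes over time, local stationarity [2] was brought to nonparametric regression in [3] and to functional regression in [4]. Conditional distributions of LSFTS were studied in [5]. Recently, Tinio [6] proposed a NW conditional quantile estimator for LSFTS, gave a uniform rate under arithmetic $\beta$-mixing, and applied it to a stock index.

In practice, however, a quantile forecast is accepted or rejected by a backtest. The *hits*, which record whether each outcome fell below its forecast, should be i.i.d. Bernoulli variables. Standard tests examine their frequency [7], their serial dependence [8] and their spacings [9]. A convergence rate gives no protection against these tests. Functional rates are typically logarithmic in the sample size $T$, whereas counting hits already detects a coverage bias much larger than $T^{-1/2}$.

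Several methods correct the coverage of an imperfect forecaster. For exchangeable data, conformal prediction produces exactly i.i.d. hits [10]. Without exchangeability, there are bounds on marginal coverage under drift [11] and under $\beta$-mixing [12], and limit theory for realized coverage [13]. Feedback methods control the long-run hit frequency [14, 15], and near-optimal conditional coverage for independent drifting data was obtained in [16]. The guarantees in [11–16] do not control the joint law of the hits.

In this paper, we ask whether a consistent forecaster for LSFTS can make that joint law asymptotically i.i.d. The answer depends on how the mixing time compares with $h^{-1}\log T$, where $h$ is the resolution that the data allow in the covariate space. Under Assumptions 3.1–3.4, which include compact support and exogenous covariates, we prove the following.

- **Existence (Theorem 3.1).** Suppose that $\rho>1/2$, that $h\to0$ no faster than a small power of $1/T$, and that balls of radius $h$ have probability at least $T^{-1/2}$. If $\beta(h^{-a}\log T)=o(1/T)$ for some $a<1$, such a forecaster exists.
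- **Impossibility (Theorem 3.2).** Suppose that $h\to0$, that $h=T^{-o(1)}$, and that the space has $2T^3$ points that are $2h$ apart. If the model allows $\beta(h^{-a}\log T)\ge T^{-1/5}$ for some $a>2$, no such forecaster exists, even for stationary series. For $1/2\le\rho\le1$, any $a>4\rho/(2\rho+1)$ rules it out for LSFTS. For $\rho<1/2$, independent curves already rule it out.

Since $4\rho/(2\rho+1)\to1$ as $\rho\downarrow1/2$, the exponent $1$ cannot be increased in a theorem covering all $\rho>1/2$. The two theorems also identify geometric mixing as the exact condition that works on all compact spaces.

The construction uses independent blocks [17], a low-degree expansion on the discrete cube [18], and a vector form of the feedback in [14, 15]. The feedback state stays nearly independent of its own past output, in the spirit of Burke's theorem for queues [19]. The impossibility proofs use Shannon's random coding idea [20].

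Section 2 collects the definitions. Section 3 gives the forecaster, the assumptions and the two theorems. Section 4 applies them to common mixing rates, and Section 5 concludes. Deferred proofs are in Appendix A.

**Notation.** The level $\alpha\in(0,1)$ is fixed. We write $U$ for the law of i.i.d. Bernoulli$(\alpha)$ variables, of the length given by the context, and $\|\cdot\|_U$ for the norm of $L^2(U)$. Total variation distance is $d_{TV}$. For a vector $z$, $|z|$ is the Euclidean norm, $\|z\|_M^2=z^\top Mz$, and $z^A=\prod_{j\in A}z_j$. Constants $c,C>0$ may change from line to line, but depend neither on $T$ nor on the member of the model. Finally, $x\lesssim y$ means $x\le Cy$.

## 2. Preliminaries

### 2.1. Local stationarity

We observe an array $(X_{t,T},Y_{t,T})_{t\le T}$, abbreviated to $(X_t,Y_t)$. The response is real. The covariate lies in a compact metric space $(S,d)$, such as a compact set of curves in $L^2[0,1]$.

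**Definition 2.1.** *The covariates are locally stationary with exponent $\rho>0$ and constant $L$ if, for each $u\in[0,1]$, they can be coupled with a strictly stationary $S$-valued process $\{X_t(u)\}$ so that*

$$\mathbb E\,d\big(X_t,X_t(u)\big)^\rho\le L\Big(\Big|\frac tT-u\Big|+\frac1T\Big)^\rho,\qquad 1\le t\le T.\tag{2.1}$$

This is the definition used in [3, 4, 6], written as a moment bound.

### 2.2. Small ball probability

Let $B(x,h)$ be the closed ball of radius $h$ about $x$. We measure the size of the covariate space in two ways. A positive function $\phi(h)$ bounds the probabilities of these balls from below. The packing number $N(h)$ is the largest number of points of $S$ at mutual distances at least $h$. We say that $S$ has *infinite box dimension* if $\log N(h)/\log(1/h)\to\infty$ as $h\to0$.

### 2.3. Mixing condition

Let $\beta(k)$ be the maximum over $t$ of the total variation distance between the joint law of $(X_s)_{s\le t}$ and $(X_s)_{s\ge t+k}$ and the product of their laws. By induction, $K$ blocks of dates separated by gaps of length $g$ can be replaced by independent blocks, with the same individual laws, at a cost of at most $K\beta(g)$ in total variation [17].

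### 2.4. Backtests

A *forecaster* quotes $\tilde q_t\in[-\infty,\infty]$ using $(X_s,Y_s)_{s<t}$, $X_t$ and private randomness. Its hits are $I_t=\mathbb 1\{Y_t\le\tilde q_t\}$. Let $F_t^\star(\cdot|x)$ be the conditional cumulative distribution function (CDF) of $Y_t$ given $X_t=x$, and let $q_t(x)$ be its $\alpha$-quantile.

**Definition 2.2.** *Set*

$$R_T=\frac1T\sum_{t=1}^T\mathbb E\big|F_t^\star(\tilde q_t|X_t)-\alpha\big|,\qquad V_T=d_{TV}\big(\mathrm{Law}(I_1,\dots,I_T),U\big).$$

*A sequence of forecasters is consistent on a model if $R_T\to0$ uniformly over it, and valid if $V_T\to0$ uniformly over it.*

Any test of the hit sequence, including those in [7–9], rejects with probability at most its size plus $V_T$. Tests that also use the covariates or the quoted values, as in [21], are outside this definition.

A forecaster can *force* a hit to be $1$ or $0$ by quoting $+\infty$ or $-\infty$. Validity alone is therefore trivial, and the problem is to combine it with consistency.

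## 3. Validity of corrected Nadaraya-Watson forecasts

Let $h$ be a bandwidth, $n=\lfloor Th\rfloor$, and $H$ a continuous CDF of a law on $[-1,1]$. Let $\mathcal T$ be a set of training dates, specified in Section 3.2, and put $\mathcal T_j=\mathcal T\cap((j-1)n,jn]$. On these dates, the estimator of [6] with uniform kernels is

$$\hat F_j(y|x)=\frac{\sum_{t\in\mathcal T_j}\mathbb 1\{d(x,X_t)\le2h\}\,H\big((y-Y_t)/h\big)}{\sum_{t\in\mathcal T_j}\mathbb 1\{d(x,X_t)\le2h\}}.$$

Denote its $\alpha$-quantile by $q_j^{NW}(x)$, with value $0$ if the denominator vanishes. We make this estimate Lipschitz in space and time, using the constant $L$ of the assumptions below.

**Definition 3.1.** *Let $\mathcal N\subset S$ be a maximal set with mutual distances greater than $2h$, and let*

$$\bar q_j(x)=\min_{x'\in\mathcal N}\{q_j^{NW}(x')+2L^3d(x,x')\}.$$

*For $t=(j+\lambda)n$ with $j\ge2$ and $0<\lambda\le1$, the NW forecast is $\hat q_t=(1-\lambda)\bar q_{j-1}+\lambda\bar q_j$.*

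Its coverage error is $\Delta_t(x)=F_t^\star(\hat q_t(x)|x)-\alpha$, and its *raw hits* are $J_t=\mathbb 1\{Y_t\le\hat q_t(X_t)\}$.

### 3.1. Assumptions

Fix $L\ge1$, $\rho>0$, a positive function $\phi$, and a nonincreasing sequence $\bar\beta$ in $[0,1]$. The model $\mathcal P_T$ consists of all arrays that satisfy the following conditions.

**Assumption 3.1 (Local stationarity).** *Inequality (2.1) holds.*

**Assumption 3.2 (Small balls).** *$\mathbb P(X_t(u)\in B(x,h))\ge\phi(h)$ for all $u\in[0,1]$, $x\in S$ and $h>0$.*

**Assumption 3.3 (Conditional CDF).** *Given all the covariates, the responses are independent with CDFs $F_t^\star(\cdot|X_t)$, and*

$$|F_s^\star(y|x)-F_t^\star(y'|x')|\le L\big(|s-t|/T+|y-y'|+d(x,x')\big).$$

*Moreover, $|q_t(x)|\le L$, and the conditional density is at least $1/L$ on $[q_t(x)-1,q_t(x)+1]$.*

**Assumption 3.4 (Mixing).** *$\beta(k)\le\bar\beta(k)$ for all $k\ge1$.*

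The first sentence of Assumption 3.3 is what we mean by exogeneity. It holds in the regression model of [6], whose errors are i.i.d. and independent of the covariate process. It implies that the pairs $(X_t,Y_t)$ have the same mixing coefficients as the covariates. Assumption 3.2 keeps only the lower half of the two-sided small ball condition in [6], and our counterexamples use this freedom.

### 3.2. A consistent and valid forecaster

Let $\rho>1/2$. By Jensen's inequality we may assume $\rho\le1$. Fix $0<a<b<1$ and put

$$\epsilon=18L^4h,\qquad r=\Big\lceil\frac{\log T}{\log(1/\epsilon)}\Big\rceil,\qquad \ell=\lceil r\epsilon^{-b}\rceil,\qquad g=\lceil h^{-a}\log T\rceil,\qquad \delta=\frac{\min(1-b,\,2\rho-1)}{20}.$$

Cut the dates into alternating gaps of length $g$ and blocks of length $\ell$. In each successive group of $\lceil1/h\rceil$ blocks, the first is a *pilot block* and the second is a *moment block*. The other complete blocks are *live* if they start after date $3n$. The training set $\mathcal T$ consists of the first date of each pilot block. Outside live blocks, the hits are forced to be independent Bernoulli$(\alpha)$ variables.

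We first describe a rule that makes the hits in one block i.i.d. when the law $\nu$ of its vector of coverage errors $\Delta\in[-\epsilon,\epsilon]^\ell$ is known. Put $p=\epsilon/\min(\alpha,1-\alpha)$. At the $j$th date of the block, the *$\nu$-rule* quotes the NW forecast with probability $1-p$. Otherwise it forces a Bernoulli$(\alpha+c_j/p)$ hit, where

$$c_j=c_j(i_1,\dots,i_{j-1})=-(1-p)\,\mathbb E^\nu[\Delta_j\mid I_1=i_1,\dots,I_{j-1}=i_{j-1}].$$

These expectations are computed recursively, in the model where $\Delta\sim\nu$ and the raw hits are conditionally independent Bernoulli$(\alpha+\Delta_j)$. In particular, $|c_j|\le\epsilon$.

Let $\xi(1)=1/\alpha$ and $\xi(0)=-1/(1-\alpha)$. For $A\subset\{1,\dots,\ell\}$ and a word $i\in\{0,1\}^\ell$, define

$$\theta_A^\nu=\mathbb E^\nu\Delta^A,\qquad \psi_A^\nu(i)=\prod_{j\in A}(1-p)\xi(i_j)\prod_{j\notin A}\big(1+c_j\xi(i_j)\big).$$

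The law $\nu$ has to be estimated, and a test over $T$ dates could detect the estimation error. We remove its effect by randomized feedback. Let $\mathcal D=\{A:1\le|A|\le r\}$, and let $\Sigma$ be the diagonal matrix indexed by $\mathcal D$ with entries $\sigma_A^2=T^{-\delta}\epsilon^{b|A|}$.

**Definition 3.2.** *In the $k$th live block, the corrected NW forecaster acts as follows.*

1. *For $A\in\mathcal D$, it averages $\prod_{j\in A}(J_j-\alpha)$ over the last $\lceil\sqrt T\rceil$ moment blocks, where $j$ is the position within a block. It picks a law $\nu_k$ on $[-\epsilon,\epsilon]^\ell$ whose moment vector $\hat\theta_k=(\theta_A^{\nu_k})_{A\in\mathcal D}$ is nearest to these averages in maximum norm. It sets $\psi_k=(1-h)(\psi_A^{\nu_k})_{A\in\mathcal D}$.*
2. *It holds a state $Z_k\in\mathbb R^{\mathcal D}$, with $Z_1\sim N(\hat\theta_1,\Sigma)$. If $\|\langle Z_k-\hat\theta_k,\psi_k\rangle\|_\infty>h$, it declares a failure and forces a word drawn from $U$.*
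3. *If there is no failure, it applies the $\nu_k$-rule with probability $1-h$. With probability $h$, it forces a word drawn from the $U$-density $1-h^{-1}\langle Z_k-\hat\theta_k,\psi_k\rangle$.*
4. *If $W_k$ is the resulting word of hits, it sets $Z_{k+1}=Z_k+E_k\Sigma\psi_k(W_k)$, where $E_k$ is a fresh standard exponential variable.*

Lemma 3.2 below shows that step 3 does use a probability density.

**Theorem 3.1.** *Let $\rho>1/2$ and $0<a<b<1$. There is $\eta=\eta(\rho,b)>0$ with the following property. If $h\to0$, $h\ge T^{-\eta}$ and $\phi(h)\ge T^{-1/2}$, then for large $T$ and uniformly over $\mathcal P_T$, the corrected NW forecaster satisfies*

$$V_T\le T\bar\beta(g)+T^{-\eta},\qquad R_T\lesssim h^{b-a}\log(1/h)+T\bar\beta(g),\qquad g=\lceil h^{-a}\log T\rceil .$$

*The bound on $R_T$ also holds for the expected fraction of dates on which the NW forecast is not quoted. In particular, the forecaster is consistent and valid if $T\bar\beta(g)\to0$.*

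*Proof.* At a cost of $T\bar\beta(g)$ in total variation, we take the blocks to be independent. The data in the gaps are never used.

Write $x\lessapprox y$ if $x\le T^{C\eta}y$ for large $T$, with a numerical constant $C$. We take $\eta$ to be a sufficiently small multiple of $\delta$. Since $r=o(\log T)$ and $\epsilon\ell\le r$, each of $1/h$, $\ell$, $g$, $C^r$ and $e^{C\epsilon\ell}$ is $\lessapprox1$. We use four lemmas, proved in Appendix A.

**Lemma 3.1.** *With probability at least $1-T^{-2}$, the pilot blocks are such that, for all $s,t>2n$ and $x,x'\in S$,*

$$|\Delta_t(x)|\le\epsilon,\qquad|\Delta_s(x)-\Delta_t(x')|\lesssim|s-t|/T+d(x,x').$$

**Lemma 3.2.** *If the true errors $\Delta\in[-\epsilon,\epsilon]^\ell$ have moments $\theta_A=\mathbb E\Delta^A$, the word produced by the $\nu$-rule has $U$-density $1+\sum_{A\ne\emptyset}(\theta_A-\theta_A^\nu)\psi_A^\nu$. Each $\psi_A^\nu$ with $A\neq\emptyset$ has $U$-mean zero, and $|\psi_A^\nu|\le C^{|A|}e^{C\epsilon\ell}$. For small $\epsilon$ and all real coefficients $z_A$,*

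$$e^{-C\epsilon\ell}\sum_Az_A^2\le\Big\|\sum_Az_A\psi_A^\nu\Big\|_U^2\le e^{C\epsilon\ell}\sum_AC^{|A|}z_A^2.\tag{3.1}$$

Given the pilot blocks, let $\theta_{k,A}$ be the true moments in the $k$th live block, and let $\theta_k=(\theta_{k,A})_{A\in\mathcal D}$. Define a remainder and a moving average by

$$\tau_k=(1-h)\sum_{|A|>r}(\theta_{k,A}-\theta_A^{\nu_k})\psi_A^{\nu_k},\qquad\vartheta_1=\theta_1,\qquad\vartheta_{k+1}=\vartheta_k+\Sigma u_k,\qquad u_k=\theta_k-\vartheta_k.$$

**Lemma 3.3.** *With probability at least $1-1/T$, the pilot and moment blocks satisfy the conclusion of Lemma 3.1, and each of the following is $\lessapprox T^{-\delta}$:*

$$\max_{k,i}\|\psi_k(i)\|_\Sigma^2,\qquad \|\theta_1-\hat\theta_1\|_{\Sigma^{-1}}^2+\sum_k\big(\|\tau_k\|_U^2+|u_k|^2\big),$$

$$\max_k\big(\|\langle\theta_k-\hat\theta_k,\psi_k\rangle\|_\infty+\|\tau_k\|_\infty+\|\langle u_k,\psi_k\rangle\|_\infty\big).$$

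**Lemma 3.4.** *Let $\psi:\{0,1\}^\ell\to\mathbb R^{\mathcal D}$ have $U$-mean zero and $\|\psi(i)\|_\Sigma\le1$ for all $i$. Put $\mathcal B=\{z:\|\langle z,\psi\rangle\|_\infty\le h/2\}$. Draw $G\sim N(0,\Sigma)$, then $W$ from the $U$-density $1-\mathbb 1_{\mathcal B}(G)\langle G,\psi\rangle$, and an independent standard exponential $E$. The law of $(W,\,G+E\Sigma\psi(W))$ is within $\mathbb P(G\notin\mathcal B)^{1/2}$ of $U\otimes N(0,\Sigma)$ in total variation.*

Fix pilot and moment blocks as in Lemma 3.3. Then $\theta_k,\hat\theta_k,\vartheta_k,\psi_k$ and $\tau_k$ are deterministic. By Lemma 3.2, if there is no failure, the conditional $U$-density of $W_k$ given the past is

$$1+\langle\theta_k-Z_k,\psi_k\rangle+\tau_k.\tag{3.2}$$

*Step 1: a reference process.* Start from $G_1\sim N(0,\Sigma)$ and iterate the step in Lemma 3.4 with $\psi=\psi_k$. This gives sets $\mathcal B_k$, states $G_k$, words $W_k$ and exponentials $E_k'$. A Gaussian union bound over the $2^\ell$ words gives $N(0,\Sigma)(\mathcal B_k^c)\le\exp(-T^{\delta/2})$. By Lemma 3.4 and induction, up to an error $\exp(-T^{\delta/3})$ in total variation, the words are i.i.d. with law $U$ and every $G_k$ lies in $\mathcal B_k$.

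*Step 2: following the reference process.* Set $D_1=\hat\theta_1-\theta_1$ and

$$\lambda_k=\langle D_k,\psi_k(W_k)\rangle,\qquad D_{k+1}=D_k-E_k'\lambda_k\Sigma\psi_k(W_k)-\Sigma u_k.$$

Then $Z_k=\vartheta_k+G_k+D_k$ and $E_k=(1-\lambda_k)E_k'$ satisfy the recursion in Definition 3.2, and $Z_1\sim N(\hat\theta_1,\Sigma)$. For $M_k=\|D_k\|_{\Sigma^{-1}}^2$ we have

$$M_{k+1}=M_k-2E_k'\lambda_k^2-2\langle D_k,u_k\rangle+\|E_k'\lambda_k\psi_k(W_k)+u_k\|_\Sigma^2.$$

The reference density of $W_k$ lies in $[1/2,3/2]$, and $\|\psi_k\|_\Sigma^2\le1/4$. Also $|D_k|\lessapprox\|\langle D_k,\psi_k\rangle\|_U$ by (3.1). Young's inequality therefore gives

$$\mathbb E[M_{k+1}\mid\text{past}]\le M_k-\tfrac14\|\langle D_k,\psi_k\rangle\|_U^2+T^{C\eta}|u_k|^2.$$

Sum over $k$, and apply the maximal inequality to the nonnegative supermartingale $M_k+T^{C\eta}\sum_{j\ge k}|u_j|^2$. By Lemma 3.3,

$$\sum_k\mathbb E\|\langle D_k,\psi_k\rangle\|_U^2\lessapprox T^{-\delta},\qquad\mathbb P\big(\max_kM_k>1\big)\lessapprox T^{-\delta}.\tag{3.3}$$

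*Step 3: change of measure.* Stop at the first $k$ with $M_k>1$ or $G_k\notin\mathcal B_k$, and use the forecaster's true transitions from then on. This alters the process with probability $\lessapprox T^{-\delta}$.

Before stopping, Cauchy–Schwarz gives $\|\langle D_k,\psi_k\rangle\|_\infty\lessapprox T^{-\delta/2}$. With Lemma 3.3, this shows that no failure occurs, that $|\lambda_k|\le1/2$, and that (3.2) is at least $1/2$.

The density (3.2) differs from the reference density by $\langle u_k-D_k,\psi_k\rangle+\tau_k$. The Kullback–Leibler divergence of the exponential law with mean $1-\lambda_k$ from the standard one is at most $\lambda_k^2$. By the chain rule and convexity, the divergence of the constructed law of $(Z_1,(W_k,E_k)_k)$ from its true law is at most

$$C\sum_k\mathbb E\Big[\|\langle u_k-D_k,\psi_k\rangle+\tau_k\|_U^2+\lambda_k^2\Big]\lessapprox T^{-\delta}.$$

Here we used (3.1), (3.3) and Lemma 3.3. By Pinsker's inequality and Step 1, up to an error $\lessapprox T^{-\delta/2}$ in total variation, the true live words are i.i.d. with law $U$ and no failure occurs. All other hits are independent Bernoulli$(\alpha)$ by construction. This proves the bound on $V_T$.

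The gaps occupy a fraction $\lesssim g/\ell\lesssim h^{b-a}\log(1/h)$ of the dates. The other forced dates have expected fraction $\lesssim h$. On unforced dates the coverage error is at most $\epsilon$. This proves the remaining claims. $\square$

### 3.3. Impossibility

For the converse, the model must be large enough to contain the examples. We call it *nondegenerate* if two conditions hold:

- Some probability measure $\mu$ on $S$ has $\mu(B(x,h))\ge2\phi(h)$ for all $x$ and $h$.
- $L\ge L_0(\alpha)$, where $L_0(\alpha)$ is so large that Assumption 3.3 holds for $Y_t=m(X_t)+\varepsilon_t$, with i.i.d. standard logistic errors and any $1$-Lipschitz $m$ bounded by $1$.

**Theorem 3.2.** *Let the model be nondegenerate. Let $h\to0$, with $h=T^{-o(1)}$ and $N(2h)\ge2T^3$. Consider the condition*

$$\bar\beta\big(\lceil h^{-a}\log T\rceil\big)\ge T^{-1/5}.\tag{3.4}$$

*Every consistent sequence of forecasters has $\sup_{\mathcal P_T}V_T\to1$ in each of the following cases:*

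*(i) $\rho<1/2$;*

*(ii) condition (3.4) holds for some $a>2$;*

*(iii) $1/2\le\rho\le1$, and (3.4) holds for some $a>4\rho/(2\rho+1)$.*

*The model may be restricted to independent observations in (i), and to strictly stationary ones in (ii). If the hypotheses hold along a subsequence of sample sizes, so does the conclusion.*

*Proof.* It suffices to find a prior on $\mathcal P_T$ and tests of the hit sequence, allowed to depend on the member drawn, with two properties. Their average rejection probability must tend to $0$ under $U$, and to $1$ for the hits of any consistent forecaster. Appendix A.5 gives a common construction, and Appendices A.6–A.8 give the tests for the three cases. $\square$

## 4. Application to common mixing rates

Throughout this section the model is nondegenerate.

**Corollary 4.1 (Geometric mixing).** *Let $\rho>1/2$. A consistent and valid forecaster exists for every compact $S$ and every $\phi$ if and only if $\bar\beta(k)\le Ce^{-ck}$ for some $c,C>0$. Otherwise, existence fails for stationary series on a compact subset of $L^2[0,1]$.*

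*Proof.* Under geometric mixing, $T\bar\beta(\lceil h^{-a}\log T\rceil)\to0$ whenever $h\to0$. Apply Theorem 3.1 with $h$ decreasing slowly enough.

Otherwise, for each $i$ there are arbitrarily large $k$ with $\bar\beta(k)\ge e^{-k/(10i^3)}$. Taking $T_i=\lfloor e^{k/i^3}\rfloor$, we obtain an increasing sequence with $T_i\ge e^i$ and $\bar\beta(\lceil i^3\log T_i\rceil)\ge T_i^{-1/5}$. Let $S$ consist of $0$ and, for each $i$, of $2T_i^3$ functions of norm $2/i$, all mutually orthogonal. This set is compact. Take $\mu$ of full support and $\phi(h)=\frac12\inf_x\mu(B(x,h))>0$. Theorem 3.2(ii) applies along $T_i$, with $h=1/i$ and $a=3$. $\square$

**Remark 4.1.** Under geometric mixing, $a$ may be close to $0$ and $b$ close to $1$. For any $\varepsilon>0$ and the bandwidths allowed in Theorem 3.1, validity is then compatible with $R_T\lesssim h^{1-\varepsilon}$. The bound for the uncorrected NW forecast is of order $h$.

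**Corollary 4.2 (Arithmetic mixing).** *Let $\bar\beta(k)=k^{-\gamma}$. If $S$ has infinite box dimension, no forecaster is consistent and valid, for any $\gamma$, even on the stationary members of the model. If $\phi(h)\gtrsim h^{d_0}$ near zero for some $d_0>0$, and $\rho>1/2$, one exists for all sufficiently large $\gamma$.*

*Proof.* In the first case, there is $h\to0$ with $h=T^{-o(1)}$ and $N(2h)\ge2T^3$. Then (3.4) holds with $a=3$. In the second case, apply Theorem 3.1 with $h=T^{-\eta'}$, where $\eta'=\min(\eta,1/(3d_0))$, and with $\gamma>1/(a\eta')$. $\square$

**Corollary 4.3 (Stretched exponential mixing).** *Suppose that $\log(1/\phi(h))\lesssim h^{-\kappa}\lesssim\log N(h)$ near zero, and let $\bar\beta(k)=\exp(-k^\gamma)$.*

*(a) If $\gamma>\kappa/(\kappa+1)$, a consistent and valid forecaster exists for every $\rho>1/2$.*

*(b) If $1/2\le\rho\le1$ and $\gamma<\kappa\big/\big(\kappa+\frac{4\rho}{2\rho+1}\big)$, none exists. In particular, the conclusion of (a) fails for every $\gamma<\kappa/(\kappa+1)$.*

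*(c) If $\rho<1/2$, none exists for any $\gamma$.*

*Proof.* Both theorems apply with $h$ a suitable multiple of $(\log T)^{-1/\kappa}$. For such $h$, the quantity $-\log\bar\beta(\lceil h^{-a}\log T\rceil)$ has order $(\log T)^{\gamma(1+a/\kappa)}$. Compare this with $\log T$. $\square$

A Hölder ball of smoothness $1/\kappa$ in $L^2[0,1]$ satisfies these hypotheses, with $\mu$ a mixture of uniform laws on dyadic nets. For $\kappa=2$, the small ball exponent of Brownian motion, the critical value in (a) is $2/3$.

## 5. Conclusion

For compactly supported exogenous covariates, passing every exceedance backtest requires more than estimating the quantile consistently. Arithmetic mixing is insufficient in infinite box dimension. When $\rho>1/2$, geometric mixing is exactly the condition that suffices on all compact spaces. In that case, no test of the hits can asymptotically distinguish a suitably corrected NW forecaster from the true conditional quantile.

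The forecaster is an existence construction: it uses infinite quotes on a vanishing fraction of dates, and no claim of computational efficiency is made. For a fixed $\rho\in(1/2,1]$, the critical power of $1/h$ is located only between $1$ and $4\rho/(2\rho+1)$. Its exact value, existence at $\rho=1/2$, and covariates that depend on past responses remain open.

## A. Proofs of the main results

### A.1. Proof of Lemma 3.1

*Proof.* By Assumption 3.3, $q_t(x)$ is $2L^3$-Lipschitz in $(t/T,x)$. For distances below $L^{-2}$ this follows from the density bound, and for larger distances from $|q_t|\le L$.

The balls $B(x,h)$, $x\in\mathcal N$, are disjoint, so $|\mathcal N|\le1/\phi(h)\le\sqrt T$. By (2.1) and Markov's inequality,

$$\mathbb P\big(d(X_t,x)\le2h\big)\ge\phi(h)-L(Th)^{-\rho}\ge\tfrac12T^{-1/2}.$$

Each $\mathcal T_j$ that is used contains at least $T^{1-C\eta}$ independent observations. By Chernoff's bound, all denominators at points of $\mathcal N$ exceed $T^{1/3}$, except with probability $o(T^{-2})$.

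Given the covariates, the mean of $\hat F_j(y|x)$ is within $4Lh$ of $F_{jn}^\star(y|x)$. Apply Hoeffding's inequality, with deviation $h$, at $y=q_{jn}(x)\pm6L^2h$. Except with probability $o(T^{-2})$, this gives $|q_j^{NW}-q_{jn}|\le6L^2h$ on $\mathcal N$ for all $j$.

Every point of $S$ is within $2h$ of $\mathcal N$. Hence $|\bar q_j-q_{jn}|\le14L^3h$ and $|\hat q_t-q_t|\le18L^3h$ on $S$, so $|\Delta_t|\le\epsilon$. Finally, $\hat q_t$ is $2L^3$-Lipschitz in $x$, and $\|\hat q_{t+1}-\hat q_t\|_\infty\lesssim h/n\lesssim1/T$. Assumption 3.3 gives the second claim. $\square$

### A.2. Proof of Lemma 3.2

*Proof.* Given $\Delta$ and the earlier hits, the $j$th hit has mean $\alpha+c_j+(1-p)\Delta_j$. The $U$-density of the word is therefore

$$\mathbb E\prod_{j=1}^\ell\big(1+\xi(i_j)\{c_j+(1-p)\Delta_j\}\big)=\sum_A\theta_A\psi_A^\nu(i).$$

By the choice of $c_j$, this equals $1$ when $\Delta\sim\nu$. Subtracting gives the first claim. To see that $\psi_A^\nu$ has mean zero, integrate its coordinates from $\ell$ down to $\max A$. The pointwise bound is immediate.

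For (3.1), separate the last coordinate:

$$f=\sum_Az_A\psi_A^\nu=\big(1+c_\ell\xi(i_\ell)\big)f_0+(1-p)\xi(i_\ell)f_1.$$

Here $f_0$ and $f_1$ are sums of the same form in the first $\ell-1$ coordinates. With $v=1/(\alpha(1-\alpha))\ge4$, the conditional second moment of $f$ is $f_0^2+v(c_\ell f_0+(1-p)f_1)^2$. For small $\epsilon$, it lies between $(1-v\epsilon)(f_0^2+f_1^2)$ and $(1+2v\epsilon)(f_0^2+vf_1^2)$. Induction on $\ell$ completes the proof. $\square$

### A.3. Proof of Lemma 3.3

*Proof.* Fix pilot blocks as in Lemma 3.1. Then $\Delta_t(x)$ is bounded and Lipschitz, hence $\rho$-Hölder. Take two blocks starting at $t,t'>2n$, and compare both with the stationary process $X_\cdot(t/T)$. By (2.1), their moments of index $A\in\mathcal D$ differ by at most

$$C|A|\epsilon^{|A|-1}\Big(\frac{|t-t'|+\ell}{T}\Big)^\rho.\tag{A.1}$$

The moment blocks used for a given live block lie within $\lessapprox\sqrt T$ dates of it. In each of them, $\prod_{j\in A}(J_j-\alpha)$ is an unbiased estimate of that block's moment, by conditional independence. By (A.1), the averages have bias $\lessapprox T^{-1/4}$. By Hoeffding's inequality, they are all within $T^{-1/5}$ of $\theta_{k,A}$, except with probability $o(T^{-2})$.

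Since $\epsilon^r\le1/T$, the choice of $\nu_k$ then gives, for every $A$,

$$|\theta_{k,A}-\theta_A^{\nu_k}|\le2\min\big(T^{-1/5},\epsilon^{|A|}\big)\le2T^{-2\delta}\epsilon^{(1+b)|A|/2}.\tag{A.2}$$

Next, $\vartheta_{k,A}$ is an average of earlier values of $\theta_{\cdot,A}$ with mean lag at most $\sigma_A^{-2}$. By (A.1) and Jensen's inequality,

$$|u_{k,A}|\lessapprox\epsilon^{|A|}\big(T^{1-\delta}\epsilon^{b|A|}\big)^{-\rho},\qquad A\in\mathcal D.\tag{A.3}$$

We sum these bounds using Lemma 3.2, the inequalities $\epsilon/T\le\epsilon^r\le1/T$, and

$$\binom\ell s\le\Big(\frac\ell r\Big)^s\frac{r^s}{s!}\le e^r(2\epsilon^{-b})^s.$$

The definition of $\Sigma$ gives $\|\psi_k(i)\|_\Sigma^2\lessapprox T^{-\delta}$. From (A.2),

$$\|\langle\theta_k-\hat\theta_k,\psi_k\rangle\|_\infty+\|\tau_k\|_\infty\lessapprox T^{-2\delta}\sum_{s\ge1}\big(C\epsilon^{(1-b)/2}\big)^s,\qquad\|\theta_1-\hat\theta_1\|_{\Sigma^{-1}}^2\lessapprox T^{-3\delta}\sum_{s\ge1}\big(2\epsilon^{1-b}\big)^s,$$

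and both series are bounded. From (3.1),

$$\sum_k\|\tau_k\|_U^2\lessapprox T\sum_{s>r}(C\epsilon^{2-b})^s\lessapprox T^{b-1}.$$

Finally, (A.3) gives $\|\langle u_k,\psi_k\rangle\|_\infty\lessapprox T^{-\rho(1-b-\delta)}$ and

$$\sum_k|u_k|^2\lessapprox T^{1-2\rho+2\delta}\max_{0\le s\le r}\epsilon^{(2-b-2\rho b)s}\lessapprox T^{2\delta}\big(T^{1-2\rho}+T^{-(1-b)(1+2\rho)}\big).$$

By the choice of $\delta$, every bound is $\lessapprox T^{-\delta}$. $\square$

### A.4. Proof of Lemma 3.4

*Proof.* Let $\varphi$ be the $N(0,\Sigma)$ density, and let $v_i=\Sigma\psi(i)$. Then $v_i\cdot\nabla\varphi(z)=-\langle z,\psi(i)\rangle\varphi(z)$. Thus the joint density of $(W,G)$ agrees on $\{z\in\mathcal B\}$ with the signed density $U(i)(\varphi+v_i\cdot\nabla\varphi)(z)$. By Cauchy–Schwarz, their $L^1$ distance is at most $\mathbb P(G\notin\mathcal B)^{1/2}$.

The exponential step maps the signed density to

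$$U(i)\int_0^\infty e^{-s}(\varphi+v_i\cdot\nabla\varphi)(z-sv_i)\,ds=-U(i)\int_0^\infty\frac{d}{ds}\big[e^{-s}\varphi(z-sv_i)\big]ds=U(i)\varphi(z).$$

A Markov kernel does not increase $L^1$ distance, so the claim follows. $\square$

### A.5. The common construction for Theorem 3.2

From here on, the tuning parameters of Section 3.2 play no role, and their letters are reused.

*Hiding signs in the covariates.* Choose $2h$-separated points $x_{i,\sigma}$, indexed by $i\le T^3$ and $\sigma=\pm1$. Draw independent fair signs $\zeta_i$, and set

$$m(x)=\sum_{i,\sigma}\sigma\zeta_i\big(h-d(x,x_{i,\sigma})\big)_+.$$

This function is $1$-Lipschitz. Let $Y_t=m(X_t)+\varepsilon_t$, where the errors are i.i.d. logistic with CDF $\Phi$ and density $f$.

Given an array of signs $(s_t)$, declare each date *informative* independently with probability $1/2$. On an informative date, draw $i_t$ uniformly and put $X_t=x_{i_t,\,s_t\zeta_{i_t}}$, so that $Y_t=hs_t+\varepsilon_t$. On other dates, draw $X_t$ from $\mu$. Assumption 3.2 holds, and the mixing coefficients of $(X_t)$ are at most those of $(s_t)$.

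With probability $1-O(1/T)$, no index $i_t$ is repeated, and none labels a bump of $m$ visited on an uninformative date. On this event, the signs $s_t\zeta_{i_t}$ are fresh fair signs. After averaging over $\zeta$, we may therefore replace them by independent signs at a cost $O(1/T)$ in total variation. The covariate draws and the uninformative responses then act as private randomness of the forecaster. Our tests will not use $\zeta$.

*A correlation inequality.* Let $\mathbb P_0$ be the law under which the $s_t$ are i.i.d. fair signs. On informative dates put

$$v_t=\frac{f(Y_t-h)-f(Y_t+h)}{f(Y_t-h)+f(Y_t+h)},$$

and put $v_t=0$ otherwise. Under $\mathbb P_0$, the $v_t$ are i.i.d. and centered. Also $|v_t|\le h$, because $|(\log f)'|\le1$. The likelihood ratio of a fixed sign array relative to $\mathbb P_0$ is $\prod_t(1+s_tv_t)$.

Call a date *wild* if $|\tilde q_t|>|\Phi^{-1}(\alpha)|+2$. For a consistent forecaster, the expected fraction of wild dates tends to zero. Condition on the past, the private randomness and the type of date $t$. Under $\mathbb P_0$, both $s_t(\alpha-I_t)$ and $v_t(\alpha-I_t)$ have conditional mean

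$$\mathbb 1\{t\text{ informative}\}\,\frac{\Phi(\tilde q_t+h)-\Phi(\tilde q_t-h)}2\ \ge\ c_0h\,\mathbb 1\{t\text{ informative and not wild}\}.\tag{A.4}$$

Call a stretch of $k$ consecutive dates *tame* if at most $k/8$ of them are wild, and put $c_1=c_0/8$. If $k/\log T\to\infty$, every stretch has at least $3k/8$ informative dates with probability $1-o(1)$. By Azuma's inequality and a union bound, with $\mathbb P_0$-probability $1-o(1)$, every tame stretch then satisfies

$$\sum v_t(\alpha-I_t)\ge c_1hk.\tag{A.5}$$

If $kh^2/\log T\to\infty$, the same holds with $s_t$ in place of $v_t$.

*Inserting codewords.* Mark the integers independently with probability $1/(2k)$. Call $t$ a *slot* if it is marked and the preceding $k-1$ dates are not. This has probability at least $1/(4k)$. The slot indicators are nonpositively correlated, and the stretches starting at different slots are disjoint.

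A slot $t$ is *used*, independently, with probability $w_t\le w$. In that case $(s_t,\dots,s_{t+k-1})$ is set to a codeword in $\{\pm1\}^k$. All other signs are independent and fair.

For a fixed code, $\beta(j)=0$ when $j\ge2k$. For smaller $j$, delete all marks up to date $t$. The signs after $t$ then become independent of the past. They change only if some date in $(t-k,t+k]$ is both marked and flagged for use, which has probability at most $w$. Hence

$$\beta(j)\le2w\,\mathbb 1\{j<2k\}.\tag{A.6}$$

### A.6. Proof of Theorem 3.2(i)

*Proof.* Under the prior, draw independent fair signs $z_1,\dots,z_T$. Independently for each $t$, let $s_t=z_t$ with probability $w=T^{-\rho}/\log T$, and let $s_t$ be a fresh fair sign otherwise. The observations are independent. Coupling with the fresh signs gives (2.1) for large $T$.

After averaging over the prior, the data have law $\mathbb P_0$, and $\mathbb E[z_t|s_t]=ws_t$. By (A.4) and consistency,

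$$\sum_tz_t(\alpha-I_t)\ge\big(\tfrac12-o_{\mathbb P}(1)\big)c_0Twh-O_{\mathbb P}(\sqrt T).$$

Under $U$, this sum is $O_{\mathbb P}(\sqrt T)$. Since $\sqrt T\,wh\to\infty$, the test that rejects above $c_0Twh/4$ has the required properties. $\square$

### A.7. Proof of Theorem 3.2(ii)

*Proof.* Take $k=\lfloor\frac12h^{-a}\log T\rfloor$ and $w_t=w=T^{-1/5}/2$. Then $kh^2/\log T\to\infty$ and $Tw/k\to\infty$. Under the prior, draw a code of $T^3$ independent uniform words. Each used slot receives a uniformly chosen word from the code. The series is stationary, and (A.6) and (3.4) give Assumption 3.4.

Reject if some codeword $z$ and some date $t$ satisfy

$$\sum_{i=1}^kz_i(\alpha-I_{t+i-1})\ge c_1hk.$$

By Hoeffding's inequality, this has $U$-probability at most $T^4\exp(-2c_1^2h^2k)\to0$.

With probability $1-O(1/T)$, no entry of the code is chosen twice. After averaging over the code, and up to this error, the signs and data have law $\mathbb P_0$ and are independent of the set of used slots. By consistency, at least $T/2$ dates start a tame stretch, with probability tending to one. By Chebyshev's inequality and $Tw/k\to\infty$, one of them is a used slot, again with probability tending to one. There the signs form a codeword, so (A.5) with $s_t$ forces rejection. $\square$

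### A.8. Proof of Theorem 3.2(iii)

*Proof.* Decreasing $a$ preserves (3.4), so we may assume $a<2$.

*Step 1: parameters and prior.* Put $\nu_0=2\rho/(2\rho+1)$. Since $a>2\nu_0$, we can choose $\nu\in(0,\nu_0)$ with

$$1-2\rho(1-\nu)>\nu_0(2/a-1).$$

Let $r$ be the least even integer with $h^{-ar}\ge T^{\nu_0}$, and set

$$k=\lceil rh^{-a}\rceil,\qquad D=(k/r)^r,\qquad n=\lfloor T^\nu\rfloor,\qquad w=k^{-2}(n/T)^\rho.$$

Then $r=o(\log T)$, $k=T^{o(1)}$, $k/\log T\to\infty$, $kh^2\le r$ and $D=T^{\nu_0+o(1)}$. For some $c>0$,

$$nw^2\le T^{-c},\qquad n/D\le T^{-c},\qquad Tw^2h^{2r}D\ge T^c.\tag{A.7}$$

Cut time into windows of length $n$, of which $K=\lfloor T/n\rfloor$ are complete. Under the prior, window $j$ has one uniform codeword $z^{(j)}$, independently of the other windows. Let $w_t=w\chi(t/n)$, where $\chi:\mathbb R\to[0,1]$ is $1$-periodic and $8$-Lipschitz, vanishes within $1/8$ of the integers, and equals $1$ on $[1/4,3/4]$. Used stretches then stay inside their windows. Since $w\le T^{-1/4}$ and $2k\le h^{-a}\log T$, (A.6) and (3.4) give Assumption 3.4.

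To define $X_t(u)$, freeze the probability of use and the codeword at date $uT$, and keep the same underlying randomness. Because $\chi$ vanishes at window boundaries,

$$\mathbb P\big(X_t\ne X_t(u)\big)\le8w\min\Big(1,\frac{|t-uT|+k}n\Big)\le\frac8k\Big(\Big|\frac tT-u\Big|+\frac1T\Big)^\rho.$$

As $S$ is bounded, (2.1) holds for large $T$.

*Step 2: the test.* For $y\in[-1,1]^k$, let $Q(y)=\mathbb E(\sum_i\omega_i)^r$, where the $\omega_i$ are independent signs with means $y_i$. This is a multilinear polynomial $\sum_{|A|\le r}Q_Ay^A$, which we extend to $\mathbb R^k$. Jensen's inequality and Parseval's identity give

$$Q(y)\ge\Big(\sum_iy_i\Big)^r\ge0\quad\text{on }[-1,1]^k,\qquad\sum_AQ_A^2\le B^2:=(2rk)^r.\tag{A.8}$$

Write $x_t=(\alpha-I_t,\dots,\alpha-I_{t+k-1})$, and multiply vectors coordinatewise. Summing over the stretches inside window $j$, define

$$\mathcal S_j(z)=\sum_t\big[Q(zx_t/h)-Q(0)\big]=\sum_{1\le|A|\le r}h^{-|A|}H_{j,A}z^A,\qquad H_{j,A}=Q_A\sum_tx_t^A.$$

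Say that window $j$ is *kept* if $\sum_AH_{j,A}^2\le nB^2\log T$, and let $\mathbb 1_j$ be the indicator of this event. Put

$$\mathcal S=\sum_{j\le K}\mathbb 1_j\mathcal S_j(z^{(j)}),\qquad\Theta=\frac{nw(c_1k)^r}{32k}=nwB\sqrt D\,T^{o(1)}.$$

Reject if fewer than $K/2$ windows are kept, or if $\mathcal S\ge K\Theta/4$.

Under $U$, the variables $x_t^A$ are orthogonal in $t$ for each $A\ne\emptyset$. A window is therefore discarded with probability at most $1/\log T$. Averaging over the codewords and using (A.7),

$$\mathbb E\mathcal S^2\le Kh^{-2r}nB^2\log T\le(K\Theta)^2T^{-c+o(1)}.\tag{A.9}$$

The average rejection probability under $U$ thus tends to zero.

*Step 3: the likelihood in one window.* Let $\mathcal F_{j-1}$ contain the set of all slots, the private randomness, and the data and codewords of earlier windows. Put $y_s=(v_s,\dots,v_{s+k-1})/h$. Given $\mathcal F_{j-1}$, the codeword and the data of window $j$ have density

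$$\Lambda(z)=\prod_s\big(1+w_s(L_s(z)-1)\big),\qquad L_s(z)=\prod_{i=1}^k(1+hz_iy_{s,i}),$$

relative to the uniform law times $\mathbb P_0$. Here $s$ runs over the slots of the window with $w_s>0$. Below, inner products and norms of functions of $z$ refer to the uniform law.

Write $\Lambda=1+\sum_sw_s(L_s-1)+\Gamma$, with $\Gamma(z)=\sum_A\Gamma_Az^A$. Distinct monomials in the $v_t$ are orthogonal under $\mathbb P_0$. In a term of $\Gamma_A$ involving $m$ slots, each index in $A$ must occur in at least one of those slots. Hence, for $|A|\le r$,

$$\mathbb E_0\Gamma_A^2\le\sum_{m\ge2}\frac{(nw^2)^m}{m!}(mh^2)^{|A|}(1+h^2)^{mk}\le h^{2|A|}(nw^2)^2T^{o(1)}.\tag{A.10}$$

The last step uses $m^{|A|}\le e^{mr}$, $kh^2\le r$ and (A.7). In the same way,

$$\mathbb E_0\|\Lambda-1\|_2^2\le\exp(nw^2e^r)-1=o(1).$$

The conditional law of the window's data is therefore within $o(1)$ of $\mathbb P_0$, uniformly in $j$ and in the past.

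Call a window *good* if at least $n/(32k)$ slots $t$ in its middle half satisfy $\langle x_t,y_t\rangle\ge c_1k$. By Chebyshev's inequality, the middle half contains at least $n/(16k)$ slots with probability $1-o(1)$. Apply (A.5) within the window. Outside an event of probability $o(1)$, a window that is not good contains at least $n/256$ wild dates. By consistency, all but $o_{\mathbb P}(K)$ windows are good.

*Step 4: the conditional mean.* Since $\langle\mathcal S_j,1\rangle=0$,

$$\mathbb E\big[\mathbb 1_j\mathcal S_j(z^{(j)})\mid\mathcal F_{j-1}\big]=\mathbb E_0\Big[\mathbb 1_j\sum_t\sum_sw_s\{Q(x_ty_s)-Q(0)\}\Big]+\mathbb E_0\big[\mathbb 1_j\langle\mathcal S_j,\Gamma\rangle\big].$$

There are at most $e^rD$ sets $A$ with $|A|\le r$. By Cauchy–Schwarz, (A.10) and (A.7), the last term has absolute value at most

$$\sqrt n\,B\sqrt D\,nw^2\,T^{o(1)}=o(\Theta).$$

For the terms with $s\ne t$, we need a bound that holds however the forecaster chooses $x_t$. Fix $x\in\{\alpha,\alpha-1\}^k$. Under $\mathbb P_0$, the variables $Q(xy_s)$ are independent and nonnegative, with mean $Q(0)$ and second moment at most $B^2$. Any nonnegative variable $X$ satisfies

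$$\mathbb Ee^{\lambda(\mathbb EX-X)}\le e^{\lambda^2\mathbb EX^2/2},\qquad\lambda\ge0.$$

The usual exponential bound for a maximum, over the $2^k$ choices of $x$, gives

$$\mathbb E_0\max_x\Big(\sum_{s\ne t}w_s\{Q(0)-Q(xy_s)\}\Big)_+\lesssim wB\sqrt{nk}.$$

Summed over $t$, this is at most $\Theta\sqrt{n/D}\,T^{o(1)}=o(\Theta)$.

For $s=t$, the terms $w_tQ(0)$ total at most $nwB=o(\Theta)$. By (A.8), the terms $w_tQ(x_ty_t)$ are nonnegative, and they total at least $\Theta$ in a good window. Returning from $\mathbb P_0$ to the true conditional law,

$$\mathbb E\big[\mathbb 1_j\mathcal S_j(z^{(j)})\mid\mathcal F_{j-1}\big]\ge\Theta\big\{\mathbb P(j\text{ is kept and good}\mid\mathcal F_{j-1})-o(1)\big\}.\tag{A.11}$$

*Step 5: fluctuations.* Bonami's inequality [18, Chapter 9] states that $\|P\|_4^2\le3^r\|P\|_2^2$ for a polynomial $P$ of degree at most $r$ on the uniform cube $\{\pm1\}^k$. With Cauchy–Schwarz, it gives

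$$\mathbb E\big[\mathbb 1_j\mathcal S_j(z^{(j)})^2\mid\mathcal F_{j-1}\big]\le3^rh^{-2r}nB^2\log T\ \mathbb E_0\|\Lambda\|_2.$$

As in (A.9), the martingale part of $\mathcal S$ is $o_{\mathbb P}(K\Theta)$. Likewise, the sum of the conditional probabilities in (A.11) differs from the number of kept and good windows by $o_{\mathbb P}(K)$. By Step 3,

$$\mathcal S\ge\Theta\cdot\#\{\text{kept windows}\}-o_{\mathbb P}(K\Theta).$$

The test therefore rejects with probability tending to one. $\square$
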